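# Horizon-Free Minimax Regret in Reinforcement Learning: The Price of Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax duality turns a Bayesian regret bound that holds for every prior into a worst-case bound. The Bayesian policy often does not need to know the horizon, but duality returns a separate policy for each horizon. We determine what is lost in Markov decision processes (MDPs) when one policy must serve all horizons. Suppose that every prior admits a policy with Bayesian regret at most $b_t$ at all times $t$. Then one policy has worst-case regret $O(c_t)$ whenever $c$ is nondecreasing and $\sum_t b_t/c_t^2<\infty$. For every regular $b$, we construct a two-action class in which this condition is also necessary. In particular, Thompson sampling can have Bayesian regret at most $\sqrt t$ under every prior while no horizon-free policy has worst-case regret $O(t^{3/4}\sqrt{\log t})$. When regret cannot decrease with time, the exact condition becomes $\sum_t(b_t-b_{t-1})/c_t<\infty$. A logarithmic loss is unavoidable even with seven states, two actions and known rewards.

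## I. Introduction

A common way to bound minimax regret is to bound the Bayesian regret uniformly over priors and then exchange the order of play. Lattimore and Szepesvári [2] justify this exchange for partial monitoring, and Buening et al. [3] do so for finite MDPs. Bongole et al. [1] prove it for general state and action spaces under compactness and continuity assumptions. They combine it with information-theoretic bounds for Thompson sampling [4], [5]. More recently, Li and Zhou [6] established strong duality for robust MDPs with a static unknown parameter on uncountable spaces.

These theorems concern one scalar objective, such as the regret at a fixed horizon. The Bayesian input is often stronger than that. In the bandit applications of [1], Thompson sampling satisfies its bound at all horizons simultaneously. This suggests an improvement of the MDP duality theorem of [1], in which horizon-free Bayesian policies yield a horizon-free minimax policy with the same rate.

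For bandits with $\sqrt t$ regret this is true, because restarting at doubling times costs a constant factor [7]. For prediction with two experts, an unknown horizon likewise costs a constant factor [8], [9]. An MDP, however, need not allow a restart. Leike et al. [10] prove sublinear regret for a form of Thompson sampling in countable classes of recoverable environments, but without a uniform rate. It is also classical that the minimax theorem fails for vector payoffs in a game played once [11], [12], but this does not say how large the failure is for regret curves. We know of no earlier result that quantifies it.

We show that the suggested improvement is false and find the statement that replaces it. (i) We prove two horizon-free minimax theorems, each governed by a series test. (ii) We show that the test for general MDPs is exact, so that the loss is polynomial in the horizon. (iii) We show that the test for nondecreasing regret is exact, already on four states. (iv) We obtain a tight logarithmic loss in a seven-state model where only the transition probabilities are unknown.

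In every MDP that we construct, one constant action is optimal for all horizons. The losses therefore do not come from a dependence of the optimal behavior on the horizon.

## II. Notation and Preliminaries

We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The set of Borel probability measures on $\mathcal X$ is $\Delta(\mathcal X)$. Throughout, $b=(b_t)_{t\ge1}$ and $c=(c_t)_{t\ge1}$ are positive nondecreasing sequences, and $b_0=0$.

We call $b$ *regular* if $b_1=1$ and $b_t/t^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. Then $b_t\le t^\gamma$ and $b_{2t}\le2b_t$. The sequences $1$, $1+\ln t$ and $\sqrt t$ are regular.

We use the following fact twice. If $a_j>0$ and $\sum_ja_j=\infty$, then some finitely supported probability vector $v$ with rational entries satisfies $v_j\le a_j$. To obtain it, choose rationals in $[a_j/2,a_j]$, keep finitely many whose sum is at least one, and normalize.

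## III. Model and Definitions

We use the model of [1] without a fixed horizon. An unknown parameter $\theta\in\mathcal O$ determines the initial law, the transition kernel and the outcome kernel. In round $t$ the agent sees a state $S_t\in\mathcal S$, chooses $A_t\in\mathcal A$, sees an outcome $Y_t\in\mathcal Y$ and earns $r(Y_t,A_t)\in[0,1]$. We take $\mathcal A$ finite and $\mathcal S,\mathcal Y$ countable. The set $\mathcal O$ is arbitrary.

A deterministic policy assigns an action to every finite history ending in a state. These policies form a compact metrizable space $\mathcal P$ in the product topology. A *policy* is an element $\pi\in\Delta(\mathcal P)$, and it is not told the horizon. Rules that randomize in every round are included, since their actions at all histories can be drawn in advance.

**Definition 1 (Regret).** Let $U_t(\pi,\theta)$ be the expected total reward in the first $t$ rounds. The regret and the Bayesian regret under a prior $w$ are
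$$\mathfrak R_t(\pi,\theta)=\sup_{\pi'}U_t(\pi',\theta)-U_t(\pi,\theta),\qquad \mathfrak{BR}_t(\pi,w)=\mathbb E_{\Theta\sim w}\,\mathfrak R_t(\pi,\Theta).$$

In [1] the supremum is restricted to stationary rules. The two definitions agree in all our examples.

**Definition 2 (Bayesian rate).** A class has *Bayesian rate* $b$ if every finitely supported prior $w$ admits a policy $\pi_w$ with $\mathfrak{BR}_t(\pi_w,w)\le b_t$ for all $t$.

**Definition 3 (Attainable rate).** A sequence $c$ is *attainable* if some policy $\pi$ and constant $C$ satisfy $\mathfrak R_t(\pi,\theta)\le Cc_t$ for all $t$ and $\theta$.

Regret in an MDP can decrease, for example when a mistake only postpones a reward. The next definition limits this effect.

**Definition 4 (Drawdown).** A class has *drawdown at most* $D$ if $\mathfrak R_s(\pi,\theta)\ge\mathfrak R_t(\pi,\theta)-D$ for all $\pi$, $\theta$ and $s\ge t$.

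**Proposition 1.** *The map $\pi\mapsto\mathfrak R_t(\pi,\theta)$ is affine and continuous on the weakly compact set $\Delta(\mathcal P)$. Moreover, $\mathfrak R_0=0$, $\mathfrak R_t\ge0$ and $|\mathfrak R_{t+1}-\mathfrak R_t|\le1$.*

*Proof.* For a deterministic policy, $U_t$ is a sum over trajectories of length $t$. Each term is the product of the trajectory's reward, its environment probabilities, and the indicator that the policy agrees with its actions. The indicators are continuous on $\mathcal P$. The products of environment probabilities sum to $|\mathcal A|^t$, so the series converges uniformly. Thus $U_t$ is continuous on $\mathcal P$, which gives the first claim.

The remaining claims hold because both $U_t$ and its supremum start at zero and have increments in $[0,1]$. ∎

## IV. Minimax Theorems

We apply ordinary duality to a weighted sum over horizons, in the spirit of the random horizons of [8].

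**Lemma 1.** *Suppose that a class has Bayesian rate $b$, and let $\lambda_1,\dots,\lambda_T\ge0$. Then some policy satisfies*
$$\sum_{s\le T}\lambda_s\mathfrak R_s(\pi,\theta)\le\sum_{s\le T}\lambda_sb_s\qquad\text{for all }\theta.\tag{1}$$

*Proof.* Let $\beta$ be the right side, and fix a finite $\mathcal O'\subseteq\mathcal O$. As $\pi$ varies, the left sides form a compact convex set $K\subset\mathbb R^{\mathcal O'}$. Suppose that $K$ misses $\{z:\max_\theta z_\theta\le\beta\}$. Strict separation then gives a probability vector $w$ with $\langle w,z\rangle>\beta$ on $K$, which the policy $\pi_w$ contradicts.

Hence any finitely many of the closed constraints (1) can be met together. Compactness of $\Delta(\mathcal P)$ completes the proof. ∎

With a single nonzero weight, Lemma 1 says that the minimax regret for a known horizon $T$ is at most $b_T$. Other weights control all horizons together.

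**Theorem 1.** *Suppose that a class has Bayesian rate $b$. Fix $c$ and $T\in\mathbb N\cup\{\infty\}$.*

*(a) Some policy satisfies, for all $\theta$ and all $t\le T$,*
$$\mathfrak R_t(\pi,\theta)\le c_t\Big(2\sum_{s\le T}\frac{b_s}{c_s^2}\Big)^{1/2}.$$

*(b) If the drawdown is at most $D$, some policy satisfies, for all $\theta$ and all $t\le T$,*
$$\mathfrak R_t(\pi,\theta)\le D+c_t\sum_{s\le T}\frac{b_s-b_{s-1}}{c_s}.$$

*Proof.* First let $T$ be finite.

For (a), apply Lemma 1 with $\lambda_s=c_s^{-2}$, and put $x=\mathfrak R_t(\pi,\theta)$. Proposition 1 gives $x\le t$ and $\mathfrak R_{t-j}\ge(x-j)_+$. Therefore
$$\sum_{s\le T}\frac{b_s}{c_s^2}\ \ge\ \sum_{s\le t}\frac{\mathfrak R_s}{c_s^2}\ \ge\ \frac1{c_t^2}\sum_{j=0}^{t-1}(x-j)_+\ \ge\ \frac{x^2}{2c_t^2}.$$

For (b), take $\lambda_s=1/c_s-1/c_{s+1}$ for $s<T$, and $\lambda_T=1/c_T$. Summation by parts turns the right side of (1) into $\sum_{s\le T}(b_s-b_{s-1})/c_s$. The left side is at least $\sum_{s=t}^T\lambda_s(\mathfrak R_t-D)=(\mathfrak R_t-D)/c_t$.

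For $T=\infty$, the policies that satisfy the claimed inequality up to time $n$ form a nonempty closed set. These sets decrease with $n$, so they have a common element. ∎

Part (b) applies, with $D=2B$, when each MDP has a solution of the average-reward optimality equation with bias span at most $B$. Indeed, telescoping that equation shows that $\mathfrak R_t$ is within $B$ of the expected sum of the first $t$ Bellman gaps, and this sum is nondecreasing.

## V. Lower Bounds on Minimax Regret

We first describe a construction that turns a list of regret curves into a class of MDPs. Thompson sampling pays at most the average of the curves under every prior, while every policy pays at least half of one curve in some MDP.

A *penalty* is a pair of finite Markov chains, called right and wrong, whose states carry rewards in $\{0,1\}$. Both chains start in round 3. Let $g(t)$ be the expected reward of the right chain up to round $t$ minus that of the wrong chain. We require $g\ge0$, and we refer to the penalty by $g$.

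A list $g_1,\dots,g_N$, with repetitions allowed, defines a *block* of $2N$ MDPs with actions $\{0,1\}$. Their parameters are $(\sigma,i)\in\{0,1\}\times[N]$.

- In round 1 the state is *start*. The outcome is $(X_0,X_1)\in[N]^2$, where $X_\sigma=i$ and $X_{1-\sigma}$ is uniform. The reward is 1.
- In round 2 the state is *decide*, and the reward is 1. Action $\sigma$ leads to the right chain of $g_i$, and the other action leads to its wrong chain.
- No other action has any effect. From round 2 onward, the outcome is the reward.

The constant action $\sigma$ is optimal for every horizon. If $e_{\sigma,i}(\pi)$ denotes the probability that $A_2\ne\sigma$, then
$$\mathfrak R_t(\pi,(\sigma,i))=e_{\sigma,i}(\pi)\,g_i(t).\tag{2}$$

Thompson sampling draws a parameter from the posterior given everything observed, and plays its coordinate $\sigma$. We call a block *$b$-admissible* if $N^{-1}\sum_ig_i(t)\le b_t$ for all $t$. In a union of blocks, the first outcome also announces the block.

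**Lemma 2.** *In a countable union of $b$-admissible blocks, Thompson sampling has $\mathfrak{BR}_t\le b_t$ for all priors and all $t$. For every policy, the average of $e_{\sigma,i}$ over each block is $1/2$.*

*Proof.* Fix a block with prior masses $w_{\sigma,i}$ and total mass $W$. The outcome $(i,j)$ has likelihood $1/N$ under $(0,i)$ and under $(1,j)$, and likelihood zero otherwise. With the convention $0/0=0$, Thompson sampling therefore satisfies
$$w_{0,i}e_{0,i}=\frac1N\sum_j\frac{w_{0,i}w_{1,j}}{w_{0,i}+w_{1,j}}\le\frac1N\sum_jw_{1,j}.$$
Adding the symmetric inequality gives $\sum_\sigma w_{\sigma,i}e_{\sigma,i}\le W/N$ for every $i$. By (2), the block contributes at most $Wb_t$ to the Bayesian regret. Summing over blocks proves the first claim.

Under the uniform prior on one block, $(X_0,X_1)$ is independent of $\sigma$. Every policy then errs with probability $1/2$. ∎

### A. General MDPs

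Let $h\ge1$ and $\tau\ge h+2$ be integers. In the *delay penalty* $(\tau,h)$, both chains are deterministic. The right chain pays 1 exactly in rounds $\tau-h+1,\dots,\tau$, and the wrong chain pays 1 exactly in rounds $\tau+1,\dots,\tau+h$. Thus
$$g(t)=(h-|t-\tau|)_+ .$$

**Theorem 2.** *For every regular $b$ there is a countable class of two-action MDPs with deterministic transitions such that:*

1. *Thompson sampling has $\mathfrak{BR}_t\le b_t$ for all priors and all $t$.*
2. *A sequence $c$ is attainable if and only if $\sum_tb_t/c_t^2<\infty$.*

*Proof.* Take the union of all $b$-admissible blocks of delay penalties. Lemma 2 gives the first claim, and Theorem 1(a) gives sufficiency in the second.

Suppose that the series diverges and that some policy has $\mathfrak R_t\le Cc_t$ for all $t$ and $\theta$. For $k\ge2$, put $h_k=\lfloor2Cc_{2^k}\rfloor+1$, which is $O(c_{2^k})$. The terms of the series with $2^k\le t<2^{k+1}$ sum to at most $4\cdot2^kb_{2^{k-1}}/c_{2^k}^2$. Hence
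$$\sum_k 2^kb_{2^{k-1}}/h_k^2=\infty.\tag{3}$$
The indices with $h_k>2^{k-2}$ contribute at most $16\sum_k2^{-(1-\gamma)k}<\infty$, so we discard them.

For each remaining $k$, choose $\lfloor2^{k-2}/h_k\rfloor\ge2^{k-3}/h_k$ delay penalties of height $h_k$ with disjoint supports inside $(2^{k-1},2^k)$. Assign each of them the capacity $b_{2^{k-1}}/h_k$. By (3), the capacities have infinite sum. Choose a finitely supported rational probability vector $v$ below the capacities, and form a block that lists the penalties with frequencies $v$.

At any time $t$, at most one of the distinct penalties is nonzero. If it belongs to index $k$, the block average is at most $b_{2^{k-1}}\le b_t$. The block is therefore admissible and belongs to the class.

By Lemma 2, one of its parameters has error probability at least $1/2$. Let its penalty be $(\tau,h_k)$. Then (2) gives
$$\mathfrak R_\tau\ge h_k/2>Cc_{2^k}\ge Cc_\tau,$$
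a contradiction. ∎

For $b_t=\sqrt t$, this class has minimax regret at most $\sqrt T$ at each known horizon $T$. Without the horizon, the rate $t^{3/4}\sqrt{\log t}$ is unattainable, while $t^{3/4}\sqrt{\log t}\,\log\log t$ is attainable. For $b_t=1$, the known-horizon regret is at most one, yet $\sqrt{t\log t}$ is unattainable.

The polynomial loss also occurs in finite classes, which satisfy the hypotheses of [1, Corollary 1].

**Theorem 3.** *Let $b$ be regular, let $m\ge2$ and $T\ge4b_T$ be integers, and let $D\ge b_T$. Put*
$$\mu=\min\{mb_T,\ D,\ \sqrt{Tb_T}\},\qquad \mathfrak M_{\le T}=\inf_\pi\max_{t\le T}\sup_\theta\mathfrak R_t(\pi,\theta).$$
*Every class with Bayesian rate $b$, at most $m$ parameters and drawdown at most $D$ has $\mathfrak M_{\le T}\le2\mu$. Some such class has $\mathfrak M_{\le T}\ge\mu/32$. That class has finitely many states and outcomes and two actions, and Thompson sampling achieves the rate $b$ in it.*

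*Proof.* Regret is nonnegative, so the policy $\pi_w$ for the uniform prior has $\mathfrak R_t\le mb_T$ for $t\le T$. Theorem 1 with constant $c$ gives the bounds $\sqrt{2Tb_T}$ and $D+b_T$. This proves the upper bound.

For the lower bound, let $T_0=\lceil T/2\rceil\ge2$ and $\beta=b_{T_0}\in[b_T/2,b_T]$. Define the positive integers
$$N=\min\Big\{\lfloor m/2\rfloor,\ \big\lfloor\sqrt{T/(4b_T)}\big\rfloor\Big\},\qquad h=\lfloor\min\{N\beta,D\}\rfloor.$$
Take the block of delay penalties $(\tau_i,h)$ with $\tau_i=T_0+(2i-1)h$ for $i\in[N]$. Their supports are disjoint and lie after $T_0$. Since $h/N\le\beta$, the block is admissible. It has $2N\le m$ parameters and drawdown at most $h\le D$.

Since $2Nh\le T/2$, every $\tau_i$ is at most $T$. Lemma 2 and (2) give
$$\mathfrak M_{\le T}\ge h/2\ge\tfrac14\min\{N\beta,D\}.$$
Finally, $N\beta\ge\min\{mb_T/6,\sqrt{Tb_T}/8\}$. ∎

### B. MDPs with Nondecreasing Regret

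Delay penalties rely on regret that is later repaid. We next show that Theorem 1(b) is exact when repayment is impossible.

For integers $1\le h\le\tau$, the *jail penalty* $(\tau,h)$ uses two states. *Home* is absorbing and has reward 1. *Jail* has reward 0 and leads home with probability $1/\tau$ in each round. The right chain starts at home. The wrong chain starts in jail with probability $h/\tau$ and at home otherwise. Hence $g(t)=\frac h\tau\sum_{u=0}^{t-3}(1-1/\tau)^u$, which is nondecreasing. Since $(1-1/\tau)^{\tau-1}\ge1/e$,
$$g(t)\le h\min\{1,t/\tau\},\qquad g(\tau)\ge h/4\quad\text{if }\tau\ge8.\tag{4}$$

**Theorem 4.** *For every regular $b$ there is a countable class with four states, two actions and drawdown zero such that:*

1. *Thompson sampling has $\mathfrak{BR}_t\le b_t$ for all priors and all $t$.*
2. *A sequence $c$ is attainable if and only if $\sum_t(b_t-b_{t-1})/c_t<\infty$.*

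*Proof.* Take the union of all $b$-admissible blocks of jail penalties. Its states are start, decide, jail and home. By Lemma 2 and Theorem 1(b), only necessity remains.

Suppose that the series diverges, so that $b$ is unbounded, and that some policy has $\mathfrak R_t\le Cc_t$ for all $t$ and $\theta$. Put
$$\tau_k=\min\{t:b_t\ge2^k\}\ge2^{k/\gamma},\qquad h_k=\lfloor8Cc_{\tau_k}\rfloor+1.$$
The terms with $\tau_k\le t<\tau_{k+1}$ sum to at most $2^{k+1}/c_{\tau_k}$, so $\sum_k2^k/h_k=\infty$. Because $\sum_k2^k/\tau_k<\infty$, the sum still diverges when restricted to those $k\ge3$ with $h_k\le\tau_k$.

Let $\varepsilon^{-1}=2+(1-2^{1-1/\gamma})^{-1}$. On the retained indices, choose a finitely supported rational probability vector with $v_k\le\varepsilon2^k/h_k$. List the jail penalties $(\tau_k,h_k)$ with frequencies $v_k$. By (4), their average at time $t$ is at most
$$\varepsilon\sum_k2^k\min\{1,t/\tau_k\}.$$

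In this sum, the terms with $\tau_k\le t$ total at most $2b_t$. If $\tau_k>t$, then $2^k>b_t$, and regularity gives $t/\tau_k\le(b_t/2^k)^{1/\gamma}$. These terms therefore total at most $b_t/(1-2^{1-1/\gamma})$. By the choice of $\varepsilon$, the block is admissible.

Lemma 2, (2) and (4) now give a parameter with $\mathfrak R_{\tau_k}\ge h_k/8>Cc_{\tau_k}$, a contradiction. ∎

For $b_t=\sqrt t$, the rate $\sqrt t\,\log t\,\log\log t$ is unattainable in this class, and one further factor $\log\log t$ suffices.

This loss occurs even though the Wasserstein bound of [1, Theorem 2] is small. Use the discrete metric, for which the reward is 1-Lipschitz. From round 3 onward the optimal trajectory stays at home, so the $t$-th term of that bound is the probability that Thompson sampling is in jail at time $t$. The whole bound is therefore at most $b_T+2$ for every $T$.

### C. Tabular MDPs with Known Rewards

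Theorem 4 uses an infinite outcome alphabet. We now replace its signal by four waiting times. The idea is to make every parameter with $\sigma=0$ confusable with every parameter with $\sigma=1$, each pair on its own set of observations. It is modeled on Lenz's construction of complete bipartite unit-distance graphs in four dimensions [13].

**Theorem 5.** *There is a countable class with seven states, two actions, a fixed initial state, known rewards in $\{0,1\}$ and no other outcomes, such that:*

1. *Every prior admits a policy with $\mathfrak{BR}_t\le\sqrt t$ for all $t$.*
2. *Thompson sampling has $\mathfrak{BR}_t=O(\sqrt t\,(\log\log t)^2)$, uniformly over priors.*
3. *For an absolute constant $\kappa>0$, every policy has $\sup_\theta\mathfrak R_t\ge\kappa\sqrt t\ln t$ for infinitely many $t$. Moreover,*
$$\inf_\pi\max_{t\le T}\sup_\theta\frac{\mathfrak R_t(\pi,\theta)}{\sqrt t}=\Theta(\log T).$$

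*Proof.* **Construction.** The parameters are $\theta=(n,\sigma,i)$, with *level* $n\in\{4,16,64,\dots\}$, $\sigma\in\{0,1\}$ and $i\in[n]$. The agent passes through four waiting states in order and then reaches decide.

A waiting state of rate $\lambda$ loops with probability $e^{-\lambda}$, whatever the action. Its number of loops has the law of $\lfloor E/\lambda\rfloor$, where $E$ is standard exponential. For $\lambda\le1$, the probability of exactly $x$ loops lies between $\frac\lambda2e^{-\lambda x}$ and $\lambda e^{-\lambda x}$.

Let $X^0$ be the pair of loop counts in the first two waiting states, and $X^1$ the pair in the last two. The rates for $X^\sigma$ are $(2^{-i},2^{i-n})$. Both rates for $X^{1-\sigma}$ are $2^{-n}$. Write $P_\theta$ for the law of $(X^0,X^1)$.

At decide, action $\sigma$ leads home, which is absorbing. The other action leads to jail with probability $2^{-i}/48$ and home otherwise. Jail leads home with probability $1/\tau$ per round, where $\tau=4^{n+i}$. The reward is 0 in jail and 1 elsewhere. Thus regret is the expected time spent in jail, and the drawdown is zero.

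**Preliminary estimates.** Let $e_\theta$ be the probability of a wrong decision. Suppose that a policy and a prior satisfy
$$\sum_\sigma w_{n,\sigma,i}\,e_{n,\sigma,i}\le a_n2^{-n}\qquad\text{for all }n,i.\tag{5}$$
The sum $k=n+i$ determines both $i$ and $n=n(k)$. Since $\mathfrak R_t\le e_\theta2^{-i}\min\{t,\tau\}/48$, summing over the values of $k$ that occur gives
$$\mathfrak{BR}_t\le\frac1{48}\sum_ka_{n(k)}\min\{t2^{-k},2^k\}.\tag{6}$$
If $2^j\le\sqrt t<2^{j+1}$, then $\sum_{k\ge0}\min\{t2^{-k},2^k\}\le2^{j+1}+t2^{-j}\le3\sqrt t$.

Let $Z$ be the sum of the four counts, and let $I_n=[2^{n/2},2^{2n})$. These intervals are disjoint. At level $n$, every value of $X^{1-\sigma}$ has probability at most $2^{-2n}$, so $P_\theta(Z<2^{n/2})\le2^{-n}$. Also $\mathbb EZ\le4\cdot2^n$. Markov's inequality then gives
$$P_\theta(Z\notin I_n)\le5\cdot2^{-n}.\tag{7}$$

At level $n$, put $\ell_j(y)=2^{-j}y_1+2^{j-n}y_2$ for $y\in\mathbb Z_{\ge0}^2$ and $j\in[n]$. Treating the two coordinates separately gives, for $z\ge0$ and $0<u\le1$,
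$$\#\{y:(1+\ell_j(y))^2\le z\}\le2^nz,\qquad\sum_ye^{-u\ell_j(y)}\le4\cdot2^n/u^2.\tag{8}$$

**Claim 1.** Given a prior $w$, use the following rule. If $Z\in I_n$, choose an action $a$ that minimizes
$$\min_{j\in[n]}\frac{(1+\ell_j(X^a))^2}{w_{n,a,j}},$$
where division by zero gives $\infty$. If $Z$ lies in no $I_n$, act arbitrarily.

Fix $\theta=(n,\sigma,i)$ with $w_\theta>0$. An error on the event $Z\in I_n$ implies that, for some $j$,
$$(1+\ell_j(X^{1-\sigma}))^2\le(1+\ell_i(X^\sigma))^2\,w_{n,1-\sigma,j}/w_\theta.$$
The two pairs of counts are independent. By (8), the conditional probability of this event given $X^\sigma$ is at most
$$2^{-n}(1+\ell_i(X^\sigma))^2\sum_jw_{n,1-\sigma,j}/w_\theta.$$
The variable $\ell_i(X^\sigma)$ is dominated by a sum of two independent standard exponentials, so $\mathbb E(1+\ell_i(X^\sigma))^2\le11$. Together with (7), this gives
$$w_\theta e_\theta\le2^{-n}\Big(5w_\theta+11\sum_jw_{n,1-\sigma,j}\Big).$$
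Summing over $\sigma$ proves (5) with $a_n=16$. Then (6) gives $\mathfrak{BR}_t\le\sqrt t$.

**Claim 2.** Fix $\theta=(n,\sigma,i)$. Let $Q$ be the sum of $w_{\theta'}P_{\theta'}$ over parameters with optimal action $1-\sigma$ at level $n$. Let $Q'$ be the same sum over all other levels. Bayes' rule shows that Thompson sampling satisfies
$$w_\theta e_\theta\le\sum_x\min\{P_\theta(x),Q(x)\}+\sum_x\min\{P_\theta(x),Q'(x)\}.$$

The second sum is at most $P_\theta(Z\notin I_n)+Q'(Z\in I_n)$. At a level $n'>n$, the event $Z\in I_n$ implies $Z<2^{n'/2}$, which has probability at most $2^{-n'}$. At a level $n'\le n/4$, the variable $Z$ is dominated by $2^{n/4}G$, where $G$ is a sum of four independent standard exponentials. The event $Z\in I_n$ then has probability at most $2^{-n}\mathbb EG^4$. By (7), the second sum is $O(2^{-n})$.

For the first sum, write $w_j=w_{n,1-\sigma,j}$. We have
$$P_\theta(x)\le2^{-3n}e^{-\ell_i(x^\sigma)},\qquad Q(x)\le2^{-3n}\sum_jw_je^{-\ell_j(x^{1-\sigma})}.$$
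Put $\eta=1/\log_2n\le1/2$, and use $\min\{p,\sum_jq_j\}\le\sum_jp^\eta q_j^{1-\eta}$. By (8), the first sum is at most
$$2^{-3n}\cdot\frac{4\cdot2^n}{\eta^2}\cdot16\cdot2^n\sum_jw_j^{1-\eta}\ \le\ 128\,(\log_2n)^2\,2^{-n},$$
because $\sum_jw_j^{1-\eta}\le n^\eta=2$.

Thus (5) holds with $a_n=O(\log^2n)$. In (6) we have $n(k)<k$, and the minima decay geometrically on both sides of $k=\log_2\sqrt t$. This proves the claim.

**Claim 3.** Fix a policy and a level $n$. The sets
$$C_i=\{y\in\mathbb Z_{\ge0}^2:\ 2^{i-1}\le y_1<2^i,\ y_2<2^{n-i}\},\qquad i\in[n],$$
are disjoint, and each has $2^{n-1}$ elements.

Let $x\in C_i\times C_j$. Under both $(n,0,i)$ and $(n,1,j)$, each count times its rate is at most one, and the four rates have product $2^{-3n}$. Both parameters therefore give $x$ probability at least $(2e)^{-4}2^{-3n}$. The law of the decision given $x$ does not depend on $\theta$, and either action is wrong for one of these two parameters. Hence
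$$\sum_{\sigma,i}\mathbb P_{n,\sigma,i}(\text{wrong decision, all counts}<2^n)\ \ge\ n^2\,2^{2n-2}(2e)^{-4}2^{-3n}.$$

One of the $2n$ terms is at least $\kappa_0n2^{-n}$, where $\kappa_0=(2e)^{-4}/8$. On that event the decision is made by round $4\cdot2^n+1\le\tau$. An agent who enters jail spends at least $\tau/e$ of the next $\tau$ rounds there in expectation. For this parameter,
$$\mathfrak R_{2\tau}\ \ge\ \kappa_0n2^{-n}\cdot\frac{2^{-i}}{48}\cdot\frac\tau e\ =\ \frac{\kappa_0}{48e}\,n\sqrt\tau .$$

Since $4^n\le2\tau\le2^{4n+1}$, letting $n$ grow proves the first assertion. For large $T$, the largest level with $2^{4n+1}\le T$ is of order $\log T$, which gives the lower bound in the second assertion. The upper bound is Theorem 1(b) with $D=0$ and $b_t=c_t=\sqrt t$, since
$$\sum_{s\le T}\Big(1-\sqrt{(s-1)/s}\Big)\le1+\tfrac12\ln T.\qquad∎$$

## VI. Conclusion

The duality theorem of [1] cannot be made horizon-free at the same rate, even when Thompson sampling is horizon-free and a constant action is optimal at every horizon. For regular Bayesian rates, two series tests describe exactly which worst-case rates can be guaranteed. A Bayesian rate of $\sqrt t$ yields $t^{3/4+o(1)}$ in general and $\sqrt t\,(\log t)^{1+o(1)}$ when regret is nondecreasing, and neither exponent can be lowered.

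Our polynomial examples use a number of states that grows with the horizon. We leave open whether the loss is always polylogarithmic on a fixed finite state space when the drawdown is unrestricted.
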